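# Minimum Mutual Information ICA without Spurious Local Minima for Symmetric Pólya Frequency and Student Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent component analysis (ICA) seeks the linear transform that minimizes the mutual information of its outputs. This objective is non-convex, and it has spurious local minima for some multimodal sources. Whether it is free of them for the standard unimodal source models has remained open. We prove that in every dimension, all local minimizers are global when the sources have symmetric Pólya frequency densities, a class that contains the Laplace, logistic and hyperbolic secant laws. We prove the same for a second class, which contains the Student laws with at least seven degrees of freedom. Both results concern the exact mutual information, with or without prewhitening, and the sources need not be identically distributed. As a consequence, an idealized alternation between density fitting and local unmixing drives the mutual information to zero from every initialization. We also show that unimodality alone is not enough.

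## I. Introduction

Many learning tasks model observations as $x=As$, where $A\in\mathbb R^{n\times n}$ is an unknown invertible matrix and $s$ has independent entries. The classical formulation of ICA [1] recovers the sources by solving

$$\text{(P0)}\qquad \min_{B\ \text{invertible}}\ \sum_{i=1}^n H\big((Bx)_i\big)-H(Bx),$$

where $H$ is differential entropy. The objective is the mutual information of the outputs. Up to a constant, it is also the negative log-likelihood after the source densities have been optimized out [2]. Infomax [3] and FastICA [4] replace the entropies by fixed surrogates, while nonparametric methods [5], [6] estimate them directly.

The global minimizers of (P0) are well understood [1], as is the local stability of separating solutions [7]. Algorithms, however, search locally, so it matters whether there are *spurious* local minimizers, at which the outputs are dependent. Such minimizers exist for strongly multimodal sources [8], [9].

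The positive results that we know of are of two kinds. The first treats one output at a time, or two sources. It covers nearly Gaussian pairs [10] and objectives with a hidden convexity in the squared weights [11], [12]. The closest result of this kind is due to Eskenazis and Gavalakis [13], who proved that the entropy of a weighted sum of Gaussian scale mixtures is concave in the squared weights. The second kind replaces entropy by a polynomial, such as a cumulant approximation [14]. In particular, Boumal [15] and Jin [16] proved that the entrywise $\ell_4$ norm has no spurious local maximizers on the orthogonal group. To our knowledge, no standard source law, including the Laplace law, was known to make (P0) free of spurious minimizers for all $n$.

In this work, we make the following contributions.

- We prove that (P0) and its prewhitened version have *no spurious local minimizers in any dimension* for two classes of sources. The first consists of all symmetric Pólya frequency laws. The second includes laws with power-law tails.
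- We show that the score function of every symmetric Pólya frequency density is concave on the positive half-line. This controls the output densities, which change with the transform.
- We give symmetric unimodal Gaussian scale mixtures for which (P0) has a spurious local minimizer. Thus the concavity in [13] cannot settle the question by itself.

Section II describes the formulations and the source classes. Section III introduces an alternating scheme and bounds the curvature of its unmixing step. Section IV states the main results, whose proofs are in the Appendix. Section V presents the counterexample, and Section VI concludes.

## II. Formulations and Source Classes

We work with population quantities throughout. Let $W=BA$ have rows $w_i$, and let $y_i=w_i^Ts$. The objective of (P0) is

$$I(W)=\sum_i H(w_i^Ts)-\log|\det W|-\sum_jH(s_j). \tag{1}$$

It is non-negative, vanishes exactly when the outputs are independent, and is invariant to rescaling the rows. If the data are whitened and $B$ is required to be orthogonal, we may take the sources to have unit variance. The problem then becomes

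$$\text{(P1)}\qquad \min_W\ I(W)\quad\text{s.t.}\quad WW^T=\mathrm{Id}.$$

Our sources are Gaussian scale mixtures. That is, $s_j=\sqrt{v_j}\,z_j$, where the $z_j$ are standard Gaussian, the $v_j$ are positive, and all these variables are independent. We write $\sigma_j^2=\mathbb Ev_j$. The source $s_j$ is Gaussian exactly when $v_j$ is constant.

A *symmetric Pólya frequency density* [17] is one with characteristic function

$$e^{-b_0^2t^2}\prod_{k\ge1}\frac1{1+b_k^2t^2},\qquad b_k\ge 0,\quad 0<\sum_{k\ge0}b_k^2<\infty. \tag{2}$$

It is a scale mixture with $v=2b_0^2+2\sum_{k\ge1}b_k^2E_k$, where the $E_k$ are independent standard exponentials. Examples are the Laplace law (one factor), the logistic law ($b_k=1/k$) and the hyperbolic secant law ($b_k=1/(2k-1)$), each with $b_0=0$. The class is closed under scaling and independent sums.

The second class is defined by a scalar inequality. For $m\in\{3,5\}$, put

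$$k_m(v,r)=v^{-m/2}e^{-r^2/(2v)},\qquad K_m(v,r)=\int_0^vk_m(u,r)\,du .$$

For $r>0$, both are bounded functions of $v$.

**Definition 1.** A positive random variable $v$ is *$m$-admissible* if $\mathbb Ev<\infty$, $\mathbb Ev^{1-m/2}<\infty$, and

$$2\,\mathbb E\big[k_m(v,r)(v-\gamma)^2\big]\ \ge\ \operatorname{Cov}\big(v,K_m(v,r)\big)\qquad\forall\,r>0,\ \gamma\in\mathbb R. \tag{3}$$

**Proposition 1.** *The following variables are $m$-admissible:*

1. *positive constants;*
2. *gamma variables with shape $\alpha\ge(m-1)/2$;*
3. *inverse gamma variables with shape $\alpha\ge m/2+1$;*
4. *positive multiples of $m$-admissible variables, and finite or countable independent sums of them that have finite mean.*

The proof is in Appendix B. Our results hold under either of the following assumptions.

**Assumption A.** Every source has a symmetric Pólya frequency density.

**Assumption B.** Every $v_j$ is 5-admissible.

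By Proposition 1, Assumption A implies that every $v_j$ is 3-admissible. Assumption B covers Student sources with $\nu\ge7$ degrees of freedom, for which $v$ is inverse gamma with shape $\nu/2$. It also covers symmetric variance-gamma sources with shape at least 2, Gaussian sources, and independent sums of these. Neither assumption requires the sources to have the same law.

## III. Alternating Minimization

### A. Algorithm

*1) Density Step:* Given $W$, let $q_i$ be the density of $y_i$. Define

$$h_i(w)=-\mathbb E\log q_i(w^Ts),\qquad L_W(W')=\sum_ih_i(w_i')-\log|\det W'|-\sum_jH(s_j).$$

Gibbs' inequality shows that the $q_i$ are the maximum likelihood source models for the current outputs, and that

$$I(W')\le L_W(W')\quad\forall\,W',\qquad I(W)=L_W(W). \tag{4}$$

*2) Unmixing Step:* Fix a radius $\delta_0\in(0,1)$. Minimize $L_W(TW)$ over $\|T-\mathrm{Id}\|_2\le\delta_0$, with $T$ orthogonal in the case of (P1). Replace $W$ by $TW$, and rescale the rows so that the outputs have unit variance.

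Both steps depend only on the law of the current outputs, so they do not require $A$. We assume that they are performed exactly. The radius $\delta_0$ may be arbitrarily small.

### B. Shape of the Fitted Scores

Each output is a scale mixture with variance $V_i=\sum_jW_{ij}^2v_j$. Let $\varphi_V$ be the $N(0,V)$ density. The *score* $g_i=-q_i'/q_i$ satisfies

$$\kappa_i(y):=\frac{g_i(y)}y=\frac{\mathbb E[V_i^{-1}\varphi_{V_i}(y)]}{\mathbb E\,\varphi_{V_i}(y)}=\mathbb E[V_i^{-1}\mid y_i=y],\qquad y\ne0 . \tag{5}$$

The derivative of $\kappa_i$ with respect to $y^2/2$ is $-\operatorname{Var}(V_i^{-1}\mid y_i=y)$. Hence $\kappa_i$ is positive and non-increasing on $(0,\infty)$, and it decreases strictly unless $V_i$ is constant. Under Assumption A, the outputs again have the form (2), and more is true.

**Proposition 2.** *The score $g$ of a symmetric Pólya frequency density $q$ is non-decreasing and concave on $(0,\infty)$.*

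*Proof:* The Gaussian case is trivial. Suppose first that $b_0>0$ and that the other non-zero parameters in (2) are $b_1,\dots,b_N$, with $N\ge1$. Then $q$ is a convolution of a Gaussian density with Laplace densities. It is smooth, positive and log-concave, so $g'\ge0$. The Laplace factor with scale $b_1$ gives $|q'|\le q/b_1$, so $g$ is bounded.

Differentiating (2) and inverting the Fourier transform gives

$$y\,q(y)=-2b_0^2\,q'(y)+(q*\psi)(y),\qquad \psi(u)=\operatorname{sign}(u)\sum_{k=1}^Ne^{-|u|/b_k}.$$

For any $\alpha,\beta\in\mathbb R$, with $\lambda=1-2\alpha b_0^2$, it follows that

$$q(y)\big(\alpha y+\beta-g(y)\big)=\lambda q'(y)+\beta q(y)+\alpha(q*\psi)(y). \tag{6}$$

Let $\psi_\epsilon$ equal $\alpha\psi$ outside $[-\epsilon,\epsilon]$. Let it equal $\beta/(2\epsilon)+\lambda/\epsilon^2$ on $[-\epsilon,0)$, and $\beta/(2\epsilon)-\lambda/\epsilon^2$ on $[0,\epsilon]$. As $\epsilon\to0$, the function $q*\psi_\epsilon$ converges pointwise to the right side of (6).

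The function $\psi_\epsilon$ has constant sign on each of four intervals. Convolution with a Pólya frequency density does not increase the number of sign changes of a bounded function [17], [18], and neither does a pointwise limit. Therefore $\alpha y+\beta-g(y)$ has *at most three sign changes* on $\mathbb R$.

Now assume that $g''(y_0)>0$ for some $y_0>0$. Let $\alpha y+\beta_0$ be the tangent to $g$ at $y_0$. We have $\alpha>0$, because $g'\ge0$ and $g''(y_0)>0$. We have $\beta_0\ge0$, because $g(y)/y$ is non-increasing. Choose $0<y_-<y_0<y_+$ at which $g$ lies strictly above the tangent, and take $\beta$ slightly larger than $\beta_0$. At a very negative point and at $0,y_-,y_0,y_+$, the function $\alpha y+\beta-g(y)$ has signs $-,+,-,+,-$. This is a contradiction, so $g''\le0$ on $(0,\infty)$.

In general, keep the first $N$ factors in (2) and add $1/N$ to $b_0^2$. For fixed $y>0$, both $\varphi_V(y)$ and $V^{-1}\varphi_V(y)$ are bounded in $V$. By (5), the corresponding scores converge pointwise to $g$ on $(0,\infty)$. Monotonicity and concavity pass to the limit. $\blacksquare$

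### C. Curvature in the Unmixing Step

The next result shows that, to second order, $L_W$ is bounded above by a log-determinant plus a weighted sum of squares.

**Proposition 3.** *Let Assumption A or B hold, and let $W$ be invertible. Each $h_i$ is twice continuously differentiable on $\mathbb R^n\setminus\{0\}$. There are numbers $a_i>0$, $c_{ij}>0$ and $d_{ij}\ge0$, with $c_{ij}=a_i\sigma_j^2-d_{ij}$, such that*

$$\partial_jh_i(w_i)=c_{ij}W_{ij},\qquad \nabla^2h_i(w_i)\preceq\operatorname{diag}_j\,(c_{ij}-d_{ij}). \tag{7}$$

*Moreover, $d_{ij}>0$ if and only if $W_{ij}\ne0$ and $s_j$ is not Gaussian.*

The proof is in Appendix C. Concavity in the squared weights would give only the bound $\operatorname{diag}_j(c_{ij})$. The term $-d_{ij}$ in (7) says that the concavity is at least as large as the deviation of $c_{ij}$ from the rank-one matrix $a_i\sigma_j^2$. This is the only place where Assumptions A and B are used beyond their moment conditions.

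## IV. Main Results

### A. Result for Problem (P0)

**Theorem 1.** *Let Assumption A or B hold. For every $n$ and every invertible $W$ with $I(W)>0$, there are a matrix $\Delta$ and a number $\epsilon>0$ such that*

$$I(W+t\Delta)\le L_W(W+t\Delta)\le I(W)-\epsilon t^2$$

*for all sufficiently small $t\ge0$.*

**Corollary 1.** *Under Assumption A or B, every local minimizer of (P0) has independent outputs. If at most one source is Gaussian, the local minimizers are exactly the matrices $B$ for which $BA$ is a scaled permutation.*

The second statement follows from the first and Comon's identifiability theorem [1]: with at most one Gaussian source, the outputs are independent only if $W$ is a scaled permutation. No condition is placed on $A$ beyond invertibility.

### B. Result for the Prewhitened Problem (P1)

**Theorem 2.** *Let Assumption A or B hold, with $\sigma_j=1$ for all $j$. For every orthogonal $W$ with $I(W)>0$, there are a smooth curve $W(t)$ of orthogonal matrices with $W(0)=W$ and a number $\epsilon>0$ such that*

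$$I(W(t))\le L_W(W(t))\le I(W)-\epsilon t^2$$

*for all sufficiently small $t\ge0$. In particular, every local minimizer of (P1) is global.*

**Corollary 2.** *Under Assumption A or B, for either (P0) or (P1), the iterates of Section III-A satisfy $I(W^k)\downarrow0$ from every initialization.*

The proofs are in Appendices D–F. Both theorems select one extremal entry of $W$ as a pivot. Pivoting on the largest non-unit entry, with a rank-two rotation attached to it, appears in Jin's analysis of the $\ell_4$ norm [16], and the curve in Appendix E is tangent to that rotation. Here the pivot is determined by the $d_{ij}$. Without the orthogonality constraint, a different direction is needed, which comes from an exact formula for the determinant.

## V. A Unimodal Counterexample

The spurious minimizers in [8], [9] arise from multimodality. The following result shows that some restriction is needed even for smooth, symmetric, unimodal scale mixtures. Let $U$ be the $7\times7$ circulant matrix with first row

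$$\tfrac12(-1,\,1,\,1,\,0,\,1,\,0,\,0).$$

It is orthogonal; $2U$ is a classical weighing matrix [19].

**Theorem 3.** *Let $n=7$. Let each $v_j$ equal $1$ with probability $1-\epsilon$, and $\epsilon^{-2}$ with probability $\epsilon$. For all sufficiently small $\epsilon>0$, the matrix $U$ is a local minimizer of both (P0) and (P1), and $I(U)>0$.*

For (P1), the sources are first divided by their common standard deviation, which does not change $I$. The proof is in Appendix G. Rare large values make it costly to change the zero entries of $U$, and the remaining entries cannot move without correlating the outputs.

## VI. Conclusions

We showed that the exact mutual information has no spurious local minimizers, in any dimension, for symmetric Pólya frequency sources and for a class containing Student sources with $\nu\ge7$. We also showed that this fails for some Gaussian scale mixtures.

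Our conditions are sufficient, and we do not claim that they are necessary. They do not cover skewed sources, or models that combine arbitrary members of the two classes. The results concern the population objective and give no rates. Finite-sample guarantees for entropy estimators remain to be established.

## Appendix A: Sums of Admissible Variables

**Lemma 1.** *Let $u_1,\dots,u_n$ be independent and $m$-admissible, and let $V=\sum_ju_j$. For all $r>0$ and all real $\beta_1,\dots,\beta_n,\gamma$,*

$$2\,\mathbb E\Big[k_m(V,r)\Big(\sum_j\beta_ju_j-\gamma\Big)^2\Big]\ge\sum_j\beta_j^2\operatorname{Cov}\big(u_j,K_m(V,r)\big). \tag{8}$$

*Proof:* For $\zeta\in\mathbb R^m$, let

$$\phi_u(\zeta)=(2\pi)^{-m/2}k_m(u,|\zeta|),\qquad \Phi_u(\zeta)=(2\pi)^{-m/2}K_m(u,|\zeta|).$$

Thus $\phi_u$ is the $N(0,u\,\mathrm{Id}_m)$ density. Let $S_j=\sqrt{u_j}\,Z_j$, where the $Z_j$ are independent standard Gaussian vectors in $\mathbb R^m$. Fix $\zeta_0$ with $|\zeta_0|=r$, fix $\epsilon>0$, and put $\Omega=\phi_\epsilon(\zeta_0-\sum_jS_j)$. Then $\mathbb E[\Omega\mid u_1,\dots,u_n]=\phi_{V+\epsilon}(\zeta_0)$.

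Given $S_1,\dots,S_n$, the variables $u_j$ are independent, and the law of $u_j$ depends only on $S_j$. Their conditional second moments are finite almost surely, since $m\ge3$ and $\mathbb Eu_j<\infty$. A second moment is at least the variance, so

$$\mathbb E\Big[\phi_{V+\epsilon}(\zeta_0)\Big(\sum_j\beta_ju_j-\gamma\Big)^2\Big]\ge\sum_j\beta_j^2\,\mathbb E\big[\Omega\operatorname{Var}(u_j\mid S_j)\big]. \tag{9}$$

Fix $j$, and let $\Omega_j(\zeta)=\mathbb E[\Omega\mid S_j=\zeta]\ge0$. By (3),

$$\begin{aligned}2\,\mathbb E\big[\Omega\operatorname{Var}(u_j\mid S_j)\big]&=2\int\Omega_j(\zeta)\min_{\gamma'}\mathbb E\big[\phi_{u_j}(\zeta)(u_j-\gamma')^2\big]\,d\zeta\\&\ge\int\Omega_j(\zeta)\operatorname{Cov}\big(u_j,\Phi_{u_j}(\zeta)\big)\,d\zeta .\end{aligned}\tag{10}$$

Put $R_j=V-u_j+\epsilon$, which is independent of $u_j$. For fixed $u>0$, Gaussian convolution gives $\int\Omega_j\phi_u=\mathbb E\,\phi_{u+R_j}(\zeta_0)$. Integrating in $u$ yields

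$$\int\Omega_j\Phi_u=\mathbb E\,\Phi_{u+R_j}(\zeta_0)-\mathbb E\,\Phi_{R_j}(\zeta_0).$$

This is bounded in $u$, so Fubini's theorem applies. The last integral in (10) therefore equals $\operatorname{Cov}(u_j,\Phi_{V+\epsilon}(\zeta_0))$.

Substitute this into (9) and let $\epsilon\to0$. Dominated convergence applies because $K_m(\cdot,r)$ is bounded and $k_m(V+\epsilon,r)(1+V)^2\le C(1+V)$. $\blacksquare$

## Appendix B: Proof of Proposition 1

The moment conditions are immediate in all cases. For a constant, the right side of (3) is zero. Replacing $(v,r,\gamma)$ by $(cv,\sqrt c\,r,c\gamma)$ multiplies both sides by $c^{2-m/2}$, so admissibility is scale invariant. Finite sums are covered by Lemma 1 with all $\beta_j=1$. Countable sums follow by dominated convergence, with the bounds used at the end of that proof.

For the other two cases, let $\mathbb E_*$ and $\operatorname{Var}_*$ refer to the law of $v$ reweighted by $k_m(v,r)$.

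*Gamma.* Take the density proportional to $v^{\alpha-1}e^{-v}$. Integration by parts gives $\operatorname{Cov}(v,K_m)=\mathbb E[vk_m]$. So (3) is equivalent to $2\operatorname{Var}_*v\ge\mathbb E_*v$.

Let $\lambda=\alpha-m/2\ge-1/2$, and let $M(\theta)$ be the mean of the law proportional to $v^{\lambda-1}e^{-\theta v-r^2/(2v)}$. Then $M(1)=\mathbb E_*v$ and $M'(1)=-\operatorname{Var}_*v$. The substitution $v=re^u/\sqrt{2\theta}$ gives

$$\frac{\sqrt{2\theta}}rM(\theta)=\frac{\int_0^\infty\cosh((\lambda+1)u)\,e^{-r\sqrt{2\theta}\cosh u}\,du}{\int_0^\infty\cosh(\lambda u)\,e^{-r\sqrt{2\theta}\cosh u}\,du}.$$

Since $|\lambda|\le\lambda+1$, the ratio $\cosh((\lambda+1)u)/\cosh(\lambda u)$ is non-decreasing in $u$. The right side is the average of this ratio under a law that decreases stochastically as $\theta$ grows. Hence $\sqrt\theta M(\theta)$ is non-increasing. This gives $M(1)+2M'(1)\le0$, as required.

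*Inverse gamma.* Take the density $f\propto v^{-\alpha-1}e^{-1/v}$. Then $(v^2f)'=-(\alpha-1)(v-\mathbb Ev)f$, so $\operatorname{Cov}(v,K_m)=\mathbb E[v^2k_m]/(\alpha-1)$. The reweighted law is inverse gamma with shape $\alpha+m/2$, for which

$$\operatorname{Var}_*v=\frac{\mathbb E_*v^2}{\alpha+m/2-1}.$$

Thus (3) holds exactly when $2(\alpha-1)\ge\alpha+m/2-1$, that is, when $\alpha\ge m/2+1$. $\blacksquare$

## Appendix C: Proof of Proposition 3

We fix a row and drop the index $i$. Set $m=3$ under Assumption A, and $m=5$ under Assumption B. In both cases, $0<g(y)\le C(1+y)$ for $y>0$. Under A, this follows from Proposition 2. Under B, it follows from (5), since $\kappa(0+)=\mathbb EV^{-3/2}/\mathbb EV^{-1/2}<\infty$.

*Derivatives.* For $V>0$ and a standard Gaussian $z$, define

$$\eta(V)=\frac{\mathbb E[z\,g(\sqrt Vz)]}{\sqrt V}>0,\qquad \omega(V)=-2\eta'(V)=\frac{\mathbb E[z(3-z^2)g(\sqrt Vz)]}{V^{3/2}}. \tag{11}$$

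The last identity follows by differentiating $\eta(V)=V^{-1}\int y\,g(y)\varphi_V(y)\,dy$. In particular, $\eta+V|\omega|\le C(1+V^{-1/2})$.

We have $h(w)=\mathbb E\Psi(V)$, where $V=\sum_jw_j^2v_j$ and $\Psi(V)=-\mathbb E_z\log q(\sqrt Vz)$. Since $\Psi'=\eta/2$, differentiation gives, with $c_j=\mathbb E[v_j\eta(V)]>0$,

$$\partial_jh=c_jw_j,\qquad \delta^T\nabla^2h\,\delta=\sum_jc_j\delta_j^2-\mathbb E\Big[\omega(V)\Big(\sum_jv_jw_j\delta_j\Big)^2\Big]. \tag{12}$$

To justify this, note that near a point with $w_k\ne0$, all first and second derivatives of $\Psi(V)$ are bounded by $C(\sum_jv_j)(1+v_k^{-1/2})$. This bound is integrable, so $h$ is twice continuously differentiable.

Put $a=\mathbb E\eta(V)$ and $d_j=a\sigma_j^2-c_j=-\operatorname{Cov}(v_j,\eta(V))$.

*Representation of $\omega$.* We claim that

$$\omega(V)=\int_{[0,\infty)}k_m(V,r)\,\mu(dr) \tag{13}$$

for a non-negative measure $\mu$, which is zero only if $g$ is linear.

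Under A, concavity and monotonicity express $g$ on $(0,\infty)$ as a non-negative mixture of the functions $y$, $1$ and $\min(y,r)$, $r>0$. By (11), their odd extensions give, respectively,

$$\omega=0,\qquad \omega=\sqrt{2/\pi}\,k_3(V,0),\qquad \omega=\sqrt{2/\pi}\,r\,k_3(V,r).$$

Under B, monotonicity of $\kappa$ expresses $g$ as a non-negative mixture of $y$ and the functions $y\mathbf 1\{|y|\le r\}$. The latter give $\omega=\sqrt{2/\pi}\,r^3k_5(V,r)$. This proves (13).

If $w_j=0$ or $v_j$ is constant, then $d_j=0$. Otherwise $V$ is not constant, so $g$ is not linear. Then $\eta$ is strictly decreasing by (13), and $d_j>0$.

*Hessian bound.* Apply Lemma 1 to the indices with $w_j\ne0$, taking $u_j=w_j^2v_j$, $\beta_j=\delta_j/w_j$ and $\gamma=0$. Let $u_j'$ be an independent copy of $u_j$, and let $V'=V-u_j+u_j'$. The covariance in (8) equals

$$\tfrac12\,\mathbb E\Big[(u_j-u_j')\int_{V'}^Vk_m(u,r)\,du\Big].$$

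The integrand is non-negative. In this form, (8) extends to $r=0$ by monotone convergence, and it can be integrated against $\mu$ by Tonelli's theorem. Since $\omega=-2\eta'$, we obtain

$$\mathbb E\Big[\omega(V)\Big(\sum_jv_jw_j\delta_j\Big)^2\Big]\ge-\sum_{j:\,w_j\ne0}\beta_j^2\operatorname{Cov}(u_j,\eta(V))=\sum_jd_j\delta_j^2 .$$

Together with (12), this proves (7). $\blacksquare$

## Appendix D: Main Proof

We now prove Theorem 1. If $\nabla L_W(W)\ne0$, any descent direction works, by (4). We therefore assume that $W$ is stationary for $L_W$, and proceed in three steps.

1. We select a pivot entry.
2. We compute the determinant exactly along a direction attached to the pivot.
3. We show that $L_W$ has negative curvature in that direction.

By (7), stationarity means that $(W^{-1})_{ji}=c_{ij}W_{ij}$. Hence the matrix

$$P_{ij}=c_{ij}W_{ij}^2=W_{ij}(W^{-1})_{ji}$$

is doubly stochastic. Call an entry *mixed* if $0<P_{ij}<1$. Every non-zero entry in the row or column of a mixed entry is also mixed. Put

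$$\theta_{ij}=\frac{c_{ij}}{a_i\sigma_j^2}\in(0,1].$$

**Lemma 2.** *If $I(W)>0$, then some mixed entry has $\theta_{ij}<1$.*

*Proof:* Suppose not. By Proposition 3, no column of a non-Gaussian source contains a mixed entry. Each such column therefore has an entry with $P_{ij}=1$, which is the only non-zero entry in its row and column.

The remaining rows involve only Gaussian sources. For such a row $i$, all $d_{ij}$ vanish, and stationarity gives $a_i\sum_j\sigma_j^2W_{ij}W_{kj}=0$ for $k\ne i$. These outputs are jointly Gaussian and uncorrelated, and each of the other outputs is a multiple of its own non-Gaussian source. So $I(W)=0$, a contradiction. $\blacksquare$

Choose a mixed entry that minimizes $\theta_{ij}$. After permuting rows and columns, it is the $(1,1)$ entry. Write

$$W=\begin{pmatrix}\xi&\rho^T\\ \chi&R\end{pmatrix},\qquad p=P_{11}\in(0,1),\qquad\theta=\theta_{11}<1,$$

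and define

$$\Delta=\begin{pmatrix}\xi&\gamma\rho^T\\ \gamma\chi&\beta\,\chi\rho^T/\xi\end{pmatrix},\qquad\beta=-\frac{p\theta}{1-p},\qquad\gamma=-\frac{p(1+\theta)}{2(1-p)}.$$

**Lemma 3.** *For all real $t$,*

$$\det(W+t\Delta)=\big[1+t^2\big(p\theta+\gamma^2(1-p)\big)\big]\det W.$$

*Proof:* We have $\det W=\xi\det R-\rho^T\operatorname{adj}(R)\chi$. By the definition of $p$, the first term equals $p\det W$. Hence $\rho^T\operatorname{adj}(R)\chi=-(1-p)\det W$.

Replacing $R$ by $R+c\chi\rho^T$ adds $c\,\rho^T\operatorname{adj}(R)\chi$ to $\det R$. It leaves $\rho^T\operatorname{adj}(R)\chi$ unchanged. Indeed, that quantity is minus the determinant of $W$ with $\xi$ set to zero, and on this matrix the replacement consists of elementary row operations. Therefore

$$\frac{\det(W+t\Delta)}{\det W}=(1+t)\big(p-t\beta(1-p)\big)+(1+t\gamma)^2(1-p).$$

Substituting $\beta$ and $\gamma$ cancels the linear term and gives the claim. $\blacksquare$

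**Lemma 4.** *The second derivative of $L_W(W+t\Delta)$ at $t=0$ is at most $-p(1-\theta)^2/\theta$.*

*Proof:* By Lemma 3, the log-determinant contributes $-2p\theta-2\gamma^2(1-p)$. By (7), the functions $h_i$ contribute at most $\sum_{i,j}(c_{ij}-d_{ij})\Delta_{ij}^2$. We keep $d_{11}$ and drop the other $d_{ij}$.

Since $d_{11}/c_{11}=1/\theta-1$, the pivot contributes $p(2-1/\theta)$. The rest of the first row and column contributes $2\gamma^2(1-p)$.

For the remaining block, only pairs with $W_{i1}W_{1j}\ne0$ matter. Those two entries are mixed, so the choice of pivot gives

$$\frac{c_{ij}c_{11}}{c_{i1}c_{1j}}=\frac{\theta_{ij}\,\theta}{\theta_{i1}\theta_{1j}}\le\frac1\theta .$$

The block therefore contributes

$$\frac{\beta^2}p\sum_{i,j>1}P_{i1}P_{1j}\frac{c_{ij}c_{11}}{c_{i1}c_{1j}}\le\frac{\beta^2(1-p)^2}{p\theta}=p\theta .$$

The total is at most $p(2-1/\theta-\theta)=-p(1-\theta)^2/\theta$. $\blacksquare$

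The first derivative vanishes and the second is negative. Taylor's theorem and (4) complete the proof of Theorem 1. $\blacksquare$

## Appendix E: Modifications for Theorem 2

Now call an entry mixed if $0<W_{ij}^2<1$. If no mixed entry lies in the column of a non-Gaussian source, then orthogonality gives $I(W)=0$, as in Lemma 2. We may therefore choose a mixed entry that maximizes $d_{ij}$, and this maximum is positive. Move it to position $(1,1)$ and partition $W$ as before.

Put $Q=1-\xi^2=|\rho|^2=|\chi|^2$, and define, for small $|t|$,

$$W(t)=\begin{pmatrix}\xi+t&\lambda(t)\rho^T\\ \lambda(t)\chi&R-t\chi\rho^T/Q\end{pmatrix},\qquad\lambda(t)=\sqrt{\frac{1-(\xi+t)^2}Q}.$$

The identities $R\rho=-\xi\chi$ and $RR^T+\chi\chi^T=\mathrm{Id}$ show that $W(t)$ is orthogonal. By (7), at $t=0$,

$$\frac{d^2}{dt^2}L_W(W(t))\le\frac12\frac{d^2}{dt^2}\sum_{i,j}c_{ij}W_{ij}(t)^2-\sum_{i,j}d_{ij}\dot W_{ij}^2. \tag{14}$$

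We have $c_{ij}=a_i-d_{ij}$, and the rows of $W(t)$ have unit norm. So the first term on the right equals

$$-d_{11}+\sum_{j>1}\frac{d_{1j}W_{1j}^2}Q+\sum_{i>1}\frac{d_{i1}W_{i1}^2}Q-\sum_{i,j>1}\frac{d_{ij}W_{i1}^2W_{1j}^2}{Q^2}\ \le\ d_{11}.$$

The inequality holds because each of the two single sums is an average of $d$ over mixed entries.

Next, $\dot W_{11}=1$, and $\dot W_{i1}=-\xi W_{i1}/Q$ for $i>1$. Some such $W_{i1}$ is non-zero, and then $d_{i1}>0$ because $s_1$ is not Gaussian. The last sum in (14) thus exceeds $d_{11}$, so the second derivative is negative. Reversing the sign of $t$ if necessary makes the first derivative non-positive. The theorem now follows from (4). $\blacksquare$

## Appendix F: Proof of Corollary 2

The density $q_w(y)=\mathbb E\varphi_V(y)$ of $w^Ts$ is continuous in $w\ne0$. On compact sets of such $w$, we have

$$-C\le-\log q_w(y)\le C(1+y^2).$$

The first bound uses $\mathbb Ev_j^{-1/2}<\infty$. The second follows by restricting the $v_j$ to a compact subset of $(0,\infty)$ that has positive probability. By dominated convergence, $L_W(W')$ is jointly continuous in $(W,W')$, and $I$ is continuous.

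By (4), the values $I(W^k)$ decrease to a limit $I^*$. After the first iteration, the rows lie on a fixed ellipsoid, so their entropies are bounded. By (1), $|\det W^k|$ is bounded away from zero. The iterates therefore have an invertible accumulation point $W^*$, with $I(W^*)=I^*$.

For every $T$ allowed in the unmixing step,

$$I^*\le I(W^{k+1})\le L_{W^k}(TW^k).$$

Passing to the limit along the subsequence gives $L_{W^*}(TW^*)\ge I(W^*)$ for all such $T$. Theorem 1 or Theorem 2 then forces $I^*=0$. $\blacksquare$

## Appendix G: Proof of Theorem 3

**Lemma 5.** *If $\Delta$ vanishes wherever $U$ does, and $\Delta U^T$ is skew-symmetric, then $\Delta=0$.*

*Proof:* Write $\Delta_{ij}=U_{ij}X_{ij}$ on the support of $U$, with indices modulo 7. Any two rows $i,k$ have exactly two common support columns $j,l$, and those columns have exactly the common support rows $i,k$. Orthogonality gives $U_{ij}U_{kj}=-U_{il}U_{kl}$.

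Both $\Delta U^T$ and $U^T\Delta$ are skew-symmetric. Hence

$$X_{ij}+X_{kj}=X_{il}+X_{kl},\qquad X_{ij}+X_{il}=X_{kj}+X_{kl}.$$

It follows that $X_{ij}=X_{kl}$ and $X_{il}=X_{kj}$.

Write $X_i^{(a)}=X_{i,i+a}$ for $a\in\{0,1,2,4\}$. The row pairs $(i,i+1)$, $(i,i+2)$ and $(i,i+4)$ give

$$X_i^{(1)}=X_{i+1}^{(1)},\qquad X_i^{(2)}=X_{i+1}^{(0)},\qquad X_i^{(4)}=X_{i+2}^{(0)},\qquad X_i^{(1)}=X_{i+4}^{(0)}.$$

So $X$ is constant. The diagonal of $\Delta U^T$ vanishes, so this constant is zero. $\blacksquare$

At $W=U$, all outputs have the same law. Their variance $V$ is the average of four of the $v_j$. Thus $V\ge1$, and $V=1$ with probability $(1-\epsilon)^4$. By (5), we have $\kappa\le1$, and $\kappa\to1$ pointwise as $\epsilon\to0$. Hence $\eta(1)\to1$.

Formulas (11)–(13), with $m=5$, did not use (3), so they hold here. They give $0\le V\omega(V)\le3\eta(V)$. Integration by parts gives $\mathbb E[V\eta(V)]=\mathbb E[y_ig(y_i)]=1$. Consequently,

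$$e_\epsilon:=\mathbb E\big[(V^2\omega(V)+2)\mathbf 1\{V>1\}\big]\le3\big(1-(1-\epsilon)^4\eta(1)\big)+8\epsilon\ \longrightarrow\ 0 .$$

On the support of $U$, the $c_{ij}$ are equal by symmetry. Since $\sum_jc_{ij}U_{ij}^2=\mathbb E[V\eta(V)]=1$, they all equal 1. Off the support, they equal

$$\Lambda=\sigma_1^2\,\mathbb E\eta(V)\ge\epsilon^{-1}(1-\epsilon)^4\eta(1),$$

which exceeds 2 for small $\epsilon$.

The output densities are finite Gaussian mixtures, so the entropies may be differentiated twice under the integral. Along $w_i+t\delta$, the entropy has the same first derivative as $h_i$. Thus $U$ is a stationary point of $I$. The second derivative of the entropy is $\delta^T\nabla^2h_i\,\delta-\int\dot q^2/q$, and the Cauchy–Schwarz inequality gives

$$\int\frac{\dot q^2}q\le\mathbb E\frac{\dot V^2}{2V^2}=2\,\mathbb E\Big[V^{-2}\Big(\sum_jv_jU_{ij}\delta_j\Big)^2\Big].$$

Every matrix near $U$ can be row-rescaled to $U+\Delta$, where $\Delta$ is small and $Z=\Delta U^T$ has zero diagonal. It suffices to consider such $\Delta$. The sum $\sum_jv_jU_{ij}\Delta_{ij}$ equals $Z_{ii}=0$ when $V_i=1$. It is always at most $2V_i\max_j|\Delta_{ij}|$ in absolute value.

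Let $\Delta_{\mathrm{off}}$ be the part of $\Delta$ off the support of $U$. The log-determinant contributes $\operatorname{tr}Z^2$, so (12) gives

$$\begin{aligned}\frac{d^2}{dt^2}I(U+t\Delta)\Big|_{t=0}&\ge\operatorname{tr}Z^2+\|\Delta\|_F^2+(\Lambda-1)\|\Delta_{\mathrm{off}}\|_F^2-4e_\epsilon\|\Delta\|_F^2\\&\ge\tfrac12\|Z+Z^T\|_F^2+\|\Delta_{\mathrm{off}}\|_F^2-4e_\epsilon\|\Delta\|_F^2 .\end{aligned}$$

By Lemma 5, the first two terms in the last line form a positive definite quadratic form, which does not depend on $\epsilon$. Hence $U$ is a local minimizer of (P0) for small $\epsilon$. Being orthogonal, it is also a local minimizer of (P1).

Finally, $\operatorname{Cov}(y_1^2,y_2^2)=3\operatorname{Var}(v_1)\sum_jU_{1j}^2U_{2j}^2>0$. The outputs are dependent, so $I(U)>0$. $\blacksquare$
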